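# Semi-Supervised Model Selection Below the Resolution of Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that unlabeled data lets model selection keep up with the best candidate even when no validation set can measure the errors of the candidates. Given countably many arbitrary learning algorithms, our method chooses one of the classifiers they learn from all $n$ labeled examples. On every distribution with bounded label noise, its excess error decays with the best polynomial exponent of any candidate, down to the level $1/m$ set by $m$ unlabeled examples. The result extends to covariate shift, where it needs no target labels and no bound on the density ratio, and to selection among consistent estimators in any metric.

We also prove matching lower bounds, which apply to all methods and need only two candidates. The attainable exponent is capped by that of $1/(n+m)$. Adapting to countably many rates costs a logarithmic factor in the sample size, and this is necessary. Adapting to all real exponents costs a factor $n^{o(1)}$, which cannot be replaced by any fixed subpolynomial function. The noise condition cannot be dropped.

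## 1 Introduction

Which learning algorithm improves fastest with more data depends on the learning problem. Ideally, model selection would turn a collection of algorithms into a single one that improves as fast as the best of them on every problem. We ask when this is possible.

We work in the semi-supervised setting of Kääriäinen [1]. The data consists of a labeled sample $S\sim D^n$ from $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite, and an independent unlabeled sample $U\sim Q^m$. Here $Q$ is the distribution of the test inputs. In [1], $Q$ equals the marginal $D_{\mathcal X}$. We also allow *covariate shift*, in which $Q$ differs from $D_{\mathcal X}$ but the conditional distribution of the label is unchanged. We write $\epsilon(f)$ for the error of $f$ under $D$, $f^*$ for the Bayes classifier, and
$$d(f,g)=Q\{x: f(x)\ne g(x)\}.$$

The candidate *models* are learning algorithms $A_1,A_2,\dots$, whose parameters may depend on the sample size. Let $f_{j,s}$ be the classifier that $A_j$ learns from $s$ random examples, and put
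$$e_j(s)=\mathbb E\,d(f_{j,s},f^*),\qquad \Delta_j(s)=\mathbb E\,\epsilon(f_{j,s})-\epsilon(f^*).$$
A model is *consistent* if $\Delta_j\to0$. Under the noise condition of [1], the learning curve $e_j$ is within a constant factor of the excess test error. Its *exponent* is the supremum of all $\alpha$ with $e_j(n)=O(n^{-\alpha})$. All maps are assumed measurable.

The method of [1] minimizes the sum of a cross-validation (CV) bound and a term that measures, on $U$, how much the learned classifier changes with the sample size. It is shown there to be consistent when some candidate is. Oracle inequalities for hold-out and aggregation give rates, but for $N$ candidates they contain a remainder of order $(\ln N)/n$ [2, 3]. They therefore cannot transfer exponents above 1, although such rates occur under this very noise condition [4, 5]. Under covariate shift, ordinary rates are lost too. The accuracy of importance-weighted CV [6] depends on the density ratio, and in the minimax sense adaptive rates can be much slower than oracle rates [7].

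We use the two ingredients of [1] differently. Both serve to test claims about entire learning curves at small sample sizes, and disagreement then settles conflicts between the surviving claims at the current size. This gives the following results.

- The method attains every rate from a prescribed countable family that some model attains, with the sample size reduced by a factor $O(\ln n)$, up to a remainder $O((\ln n)/m+n^{-\beta})$ for any chosen $\beta$ (Theorem 1). Under covariate shift, the model must also converge on $D$ at some listed rate, however slow.
- Given enough unlabeled data, one learner thus has, on every distribution satisfying the noise condition, an exponent at least that of every computable learning algorithm (Corollary 1).
- For polynomial rates and a bounded second moment of the density ratio, the guarantee is uniform over distributions, outside a bounded number of windows of sample sizes (Theorem 2).
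- The method works for any metric loss, including losses that admit no validation estimate (Theorem 3).
- The logarithm, the cap set by $m$, the countability, and the noise condition are all necessary (Theorems 4–6).

Several ingredients come from earlier work. Keeping the earliest unrefuted hypotheses is identification by enumeration [8, 9], and related devices select among convergence acceleration methods [10]. Comparing estimators through their error radii is Lepski's method [11], of which metric-based model selection [12] is a semi-supervised relative. These methods rely on an ordering of the candidates, and Lepski's also on known deviation bounds. We assume neither. We use the median trick of Nemirovski and Yudin [13, 14], and rates have been estimated from subsamples before [15]. Our logarithmic lower bound is a fixed-distribution counterpart of the superefficiency arguments in [11, 16]. Rates for a fixed distribution are the subject of universal learning [17, 18], which studies hypothesis classes rather than given algorithms. General procedures for aggregating arbitrary estimators, such as [19], have a remainder set by the validation data. To our knowledge, no earlier selection method for arbitrary algorithms avoids such a remainder.

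## 2 Model selection based on estimates at one sample size

The following example shows what goes wrong with existing criteria. Let $\mathcal X=\{1,2,\dots\}$ and $D_{\mathcal X}(i)\propto2^{-i^2}$, and let every label equal $\theta\in\{0,1\}$. For $y\in\{0,1\}$, model $A_y$ repeats the observed label on points it has seen and predicts $y$ elsewhere. Both models are consistent, and $A_\theta$ never errs.

Take $n=2^{i^2+i}$. With probability tending to 1, every training set in the CV procedure contains exactly the points $1,\dots,i$. Both models then have zero CV error, with or without importance weights, and both have zero disagreement between their fold classifiers and their final classifier.

A criterion that sees only these numbers, such as the CV heuristic or the bound of [1], receives the same input for both values of $\theta$. For one value it therefore chooses wrongly with probability at least $1/2-o(1)$, for infinitely many $i$. A wrong choice costs at least $Q(i+1)$. This is $n^{-1-o(1)}$ if $Q=D_{\mathcal X}$, and $n^{-o(1)}$ if $Q(i)=2^{-i}$.

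The evidence against the wrong model lies at smaller sample sizes, where it repeatedly changed its predictions. Such evidence is not sufficient in general, because a model with a long good record may be wrong at the present size. Theorem 4 makes this precise. The method below uses both the record and the present disagreements.

## 3 Model selection based on claims about learning curves

### 3.1 Selection from a list of claims

A *rate* is a positive nonincreasing sequence that tends to zero. A *check* is an inequality $\mathbb EZ\le z$, where $z$ is known and $Z\in[-1,1]$ is a known function of finitely many independent labeled examples and one unlabeled example. Its *size* is the number of labeled examples it uses. A *claim* consists of a model index $j$, a rate $R$, and a sequence of checks. It represents the promise $e_j\le R$, together with ways of testing that promise.

Fix a list of claims and a number of folds $k\ge8$. Let $t=\lfloor n/k\rfloor$, and let $L$ be the largest integer with $kL^4\le\min(n,m)$. Write $\hat d(f,g)$ for the fraction of $U$ on which $f$ and $g$ disagree. The method uses the first $k$ claims and the models they name.

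- **Test.** For each claim, consider those of its first $L$ checks that have size at most $L$. Average each such $Z$ over $kL^3$ disjoint blocks of data. Discard the claim if some average exceeds $z+1/L$.
- **Form balls.** Split $S$ into $k$ disjoint folds of size $t$, and train each model on each single fold. The *center* of a model is the fold classifier with the smallest $\hat d$-ball containing more than half of that model's fold classifiers. A claim $h$ with rate $R$ receives the center $g_h$ of its model and the radius $r_h=96R(t)+3k/m$.
- **Compare.** Go through the remaining claims in list order. Accept $h$ if $\hat d(g_h,g_{h'})\le2(r_h+r_{h'})$ for all previously accepted $h'$. Let $g$ be the center of an accepted claim of smallest radius.
- **Select.** Train the models on all of $S$, and output the resulting classifier $\hat f$ that is closest to $g$ in $\hat d$.

Ties are broken by index. If no claim remains, or the samples are too small for these steps, the output is $A_1(S)$.

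The method does not need to identify the true claims. False claims late in the list may survive at every sample size. Once a true claim has been accepted, however, a later claim can be accepted only if its center is nearby.

### 3.2 Claims checked by cross-validation and disagreement

Let $\mathcal R$ be a countable family of rates, closed under multiplication by positive integers. We list, in any fixed order, one claim for each triple $(j,R,\rho)$ with $R,\rho\in\mathcal R$. It names model $j$ and rate $R$. Its checks are, for all $i,s,s'$,
$$\mathbb E\,d(f_{j,s},f_{j,s'})\le R(s)+R(s'),\tag{1}$$
$$\mathbb E\,\epsilon(f_{j,s})-\mathbb E\,\epsilon(f_{i,s'})\le\rho(s).\tag{2}$$

In each check the two classifiers are trained on independent samples. For (1), $Z$ indicates their disagreement on an unlabeled example. For (2), $Z$ is the difference of their losses on one further labeled example. We order the checks by their largest index among $i,s,s'$. A check with indices at most $T$ then has position and size at most $3T^3$.

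## 4 Convergence rates of semi-supervised model selection

We use two conditions. Neither $c$ nor $w$ is known to the method.

**Noise condition [1]** For some $c\in(0,1]$, at every $x$ the conditional probability of $f^*(x)$ exceeds that of each other label by at least $c$.

**Overlap condition** $Q$ has a density $w$ with respect to $D_{\mathcal X}$.

The noise condition gives
$$c\,D_{\mathcal X}(f\ne f^*)\le\epsilon(f)-\epsilon(f^*)\le D_{\mathcal X}(f\ne f^*).\tag{3}$$
Likewise, the excess test error of $f$ lies between $c\,d(f,f^*)$ and $d(f,f^*)$.

The first lemma shows that the checks, which do not mention $f^*$, determine whether a model converges to $f^*$ at the promised rates.

**Lemma 1** *Assume both conditions, and suppose some model is consistent. Then all checks of $(j,R,\rho)$ are true if and only if $e_j\le R$ and $\Delta_j\le\rho$. If $A_j$ is consistent, the checks (1) alone are equivalent to $e_j\le R$.*

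*Proof.* The bound $e_j\le R$ implies (1) by the triangle inequality. The bound $\Delta_j\le\rho$ implies (2) because $f^*$ minimizes $\epsilon$.

Conversely, take a consistent $A_i$ in (2) and let $s'\to\infty$. This gives $\Delta_j\le\rho$, so $A_j$ is consistent. For a consistent $A_j$ and every $M>0$, (3) gives
$$e_j(s)\le M\Delta_j(s)/c+Q(w>M).$$
Letting $s\to\infty$ and then $M\to\infty$ shows that $e_j\to0$. Now (1) gives $e_j(s)\le R(s)+R(s')+e_j(s')$, and we let $s'\to\infty$. □

The next lemma is a finite-sample statement about any list of claims. Call a claim *exposed* if one of its checks, of position and size at most $L$, satisfies $\mathbb EZ>z+2/L$. Call a claim with model $j'$ and rate $R'$ *harmless for $R$* if $e_{j'}(t)\le R'(t)+R(t)$.

**Lemma 2** *Let $L\ge2$. Suppose that claim number $h\le k$ names $j$ and $R$, that all its checks are true, and that $e_j(t)\le R(t)$. Suppose also that every earlier claim is exposed or harmless for $R$. Then, with probability at least $1-6e^{-k/2}$,*
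$$d(\hat f,f^*)\le4\,d(A_j(S),f^*)+1920R(t)+64k/m.$$

*Proof.* We exclude three kinds of bad events.

First, by Hoeffding's inequality, all of the at most $kL$ test averages are within $1/L$ of their means, except with probability $2kLe^{-kL/2}\le2e^{-k/2}$. In that case claim $h$ remains and every exposed claim is discarded.

Second, let $V$ be binomial with mean $v$. Markov's inequality applied to $e^V$ and $e^{-V}$ gives
$$\mathbb P(V>2v+k)\le e^{-k},\qquad\mathbb P(v>2V+2k)\le e^{-k}.$$
Apply this conditionally on $S$. Except with probability $k(k+2)e^{-k}$, all fold classifiers and full-sample classifiers $f$ satisfy
$$\hat d(f,f^*)\le2d(f,f^*)+k/m,\tag{4}$$
and all full-sample classifiers satisfy
$$d(f,f^*)\le2\hat d(f,f^*)+2k/m.\tag{5}$$

Third, suppose a model has $e_{j'}(t)\le b$. Its fold classifiers are independent, and each is farther than $16b$ from $f^*$ with probability at most $1/16$. So more than half of them are within $16b$, except with probability $2^k16^{-k/2}=2^{-k}$. We use this for claim $h$ with $b=R(t)$, and for each earlier harmless claim with $b=R'(t)+R(t)$.

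For $k\ge8$, the total excluded probability is at most
$$2e^{-k/2}+k(k+2)e^{-k}+k2^{-k}\le6e^{-k/2}.$$
Assume from now on that none of the bad events occurs.

For each model and bound $b$ just considered, (4) places a majority of the fold classifiers within $\hat d$-distance $u=32b+k/m$ of $f^*$. The ball of radius $2u$ around any of them contains this majority. Hence the ball of radius $2u$ around the center also contains a majority. Two majorities intersect, so the center is within $3u$ of $f^*$. Therefore
$$\hat d(g_h,f^*)\le r_h,\qquad\hat d(g_{h'},f^*)\le r_{h'}+r_h$$
for every remaining $h'<h$. It follows that $h$ is accepted.

Any two accepted claims satisfy the comparison inequality, and the claim that supplies $g$ has radius at most $r_h$. Thus $\hat d(g,g_h)\le4r_h$ and $\hat d(g,f^*)\le5r_h$. By the choice of $\hat f$,
$$\hat d(\hat f,f^*)\le\hat d(A_j(S),g)+5r_h\le\hat d(A_j(S),f^*)+10r_h.$$
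Finally, (4) and (5) give $d(\hat f,f^*)\le4d(A_j(S),f^*)+20r_h+4k/m$, which is the stated bound. □

If in addition $e_j\le R$ at all sample sizes, taking expectations yields
$$\mathbb E\,d(\hat f,f^*)\le1924\,R(\lfloor n/k\rfloor)+64k/m+6e^{-k/2}.\tag{6}$$
The two lemmas together give the main theorem.

**Theorem 1** *Let $m$ and $k$ depend on $n$, with $k\to\infty$ and $k=o(\min(n,m))$. Let $D$ and $Q$ satisfy the noise and overlap conditions. If some model has $e_j=O(R)$ and $\Delta_j=O(\rho)$ with $R,\rho\in\mathcal R$, then*
$$\mathbb E\,d(\hat f,f^*)=O\!\left(R(\lfloor n/k\rfloor)+\frac km+e^{-k/2}\right).$$
*The assumption on $\Delta_j$ is automatic when $Q=D_{\mathcal X}$. If all models are consistent, it can be omitted together with the checks (2), so that labels are used only for training.*

*Proof.* After multiplying $R$ and $\rho$ by integers, we have $e_j\le R$ and $\Delta_j\le\rho$. In particular $A_j$ is consistent, so Lemma 1 applies and all checks of $(j,R,\rho)$ are true. Let $h$ be the position of this claim.

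Consider one of the finitely many earlier claims. If all its checks are true, Lemma 1 shows that it is harmless at every sample size. Otherwise some fixed check fails by a fixed positive amount, and since $L\to\infty$, the claim is exposed for all large $n$. Hence Lemma 2, and with it (6), holds for all large $n$.

If $Q=D_{\mathcal X}$, then $\Delta_j\le e_j$ by (3). If all models are consistent, the same argument works with the last statement of Lemma 1. □

The choice $k=\lceil2\beta\ln n\rceil$ makes the last term at most $n^{-\beta}$. A slightly larger $k$ handles all exponents at once.

**Corollary 1** *For every countable family of models there is a method with the following property. If $m\ge n^\mu$ for some $\mu>0$, the noise condition holds, and $Q=D_{\mathcal X}$, then the exponent of its excess error is at least*
$$\min\Big(\mu,\ \sup_j\ \mathrm{exponent}(e_j)\Big).$$
*The same holds for every $Q$ satisfying the overlap condition, with the supremum taken over the models that have $\Delta_j(n)=O(1/\ln n)$.*

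*Proof.* Take $k=\lceil\ln^2n\rceil$. Let $\mathcal R$ consist of the integer multiples of $1/\ln(s+1)$ and of $s^{-\alpha}$ for rational $\alpha>0$. Apply Theorem 1 to each rational $\alpha$ below the supremum. □

The family may contain all computable learning algorithms, and the cap $\mu$ disappears if $m$ grows faster than every polynomial. Under covariate shift, $m=n$ unlabeled test inputs already suffice for every exponent up to 1.

A bound like (6) cannot hold for all $D$ and all $n$ simultaneously. Suppose two fixed classifiers differ only at a point of mass $1/\nu$, and one of them is perfect. For $n\le\nu/2$, that point is missing from $S$ with probability at least $1/2$. Averaged over its two possible labels, every method then has excess error at least $1/(4\nu)$. This is far above $n^{-\alpha}$ throughout a window $\nu^{1/\alpha}\ll n\le\nu/2$. The next theorem shows that the distribution can choose where such windows lie, but can create only a bounded number of them.

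**Theorem 2** *Let $\mathcal R$ consist of the integer multiples of $s^{-\alpha}$ for rational $\alpha>0$. Let $k=\lceil\ln^2n\rceil$ and $m\ge n$, and let claim number $h$ be $(j,R,\rho)$. For all $c$ and $W$ there is a constant $B$, depending only on $c$, $W$ and the first $h$ triples of the list, with the following property.*

*Suppose that $D$ and $Q$ satisfy both conditions with noise constant $c$ and $\int w^2\,dD_{\mathcal X}\le W$, and that $e_j\le R$ and $\Delta_j\le\rho$. Then (6) holds for all $n\ge B$ outside at most $h-1$ intervals of the form $[\nu,\nu^B]$.*

*Proof.* The constants below depend only on the listed quantities. Choose $B_0\ge2$ so that $n\ge B_0$ implies $k\ge\max(8,h)$ and $L\ge n^{1/5}\ge2$. By (3) and the Cauchy–Schwarz inequality, every model satisfies $\Delta_{j'}\ge c\,e_{j'}^2/W$.

Fix an earlier claim $(j',R',\rho')$. Let $\nu\ge B_0$ be the first sample size, if any, at which it is not harmless for $R$. Let $s\le\nu$ be the fold size at $\nu$, and put $\eta=R(s)$ and $\lambda=c\eta^2/(8W)$. Then $e_{j'}(s)>R'(s)+\eta$. In particular $\eta<1$, and $\lambda\le\eta/8$ since $W\ge1$. All the rates are polynomial, so $1/\lambda\le\nu^{B_1}$, and there is an integer $T$ with $\max(j,s)\le T\le\nu^{B_2}$ such that
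$$R'(T)+\rho'(T)+\rho(T)\le\lambda.$$

If $e_{j'}(T)\le\eta/2$, then
$$\mathbb E\,d(f_{j',s},f_{j',T})>R'(s)+\eta/2\ge R'(s)+R'(T)+\lambda.$$
Otherwise $\Delta_{j'}(T)>2\lambda$, and so
$$\mathbb E\,\epsilon(f_{j',T})-\mathbb E\,\epsilon(f_{j,T})>2\lambda-\rho(T)\ge\rho'(T)+\lambda.$$

In either case a check with indices at most $T$ fails by more than $\lambda$. The claim is thus exposed once $L\ge\max(3T^3,2/\lambda)$, which holds for $n\ge\nu^B$ with a suitable $B\ge B_0$. Outside the resulting intervals, Lemma 2 applies. □

The selection step uses little beyond the triangle inequality, so it is not limited to classification. Let the data be independent draws from any distribution $P$. Let $A_1,A_2,\dots$ estimate a quantity $\theta(P)$ in a separable space with a known metric $d\le1$, and let $e_j(s)$ be the expected distance to $\theta(P)$ at sample size $s$. The quantity might be a density at a point, a causal effect, or the solution of an inverse problem. Designate a nonempty subset of the estimators as *references*.

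**Theorem 3** *Let $k\to\infty$ with $k=o(n)$. There is a selection method with the following property. Suppose that, at $P$, every reference has $e_i\to0$, and at least one reference has $e_i=O(\rho)$ for some $\rho\in\mathcal R$. Then for every $j$ and every $R\in\mathcal R$ with $e_j=O(R)$, the selected estimate satisfies*
$$\mathbb E\,d(\hat\theta,\theta(P))=O\big(R(\lfloor n/k\rfloor)+e^{-k/2}\big).$$

*Proof.* List a claim naming $j$ and $R$ for each $(j,i,R,\rho)$ in which $A_i$ is a reference. Its checks are
$$\mathbb E\,d\big(A_j(S_s),A_i(S'_{s'})\big)\le R(s)+\rho(s')$$
for independent samples of all sizes $s,s'$. They are true if $e_j\le R$ and $e_i\le\rho$. Conversely, if they are all true, letting $s'\to\infty$ gives $e_j\le R$.

Run the method with $\hat d=d$ and $m=\infty$. Lemma 2 holds with $\theta(P)$ in place of $f^*$, since (4) and (5) are now trivial. The proof of Theorem 1 then applies unchanged. □

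There are two main cases. If all candidates are consistent, we may make them all references, and no further assumption is needed. If one estimator is known to converge at some fixed rate, however slow, we may use it as the only reference, and the other candidates can be arbitrary.

## 5 Lower bounds

In this section $Q=D_{\mathcal X}$, $\mathcal Y=\{0,1\}$, and $m=m(n)$ is any given function. A *method* may be randomized, may know the models, and may output any classifier. We write $\mathcal E(n)$ for its expected excess error.

The domain consists of a point $o$ and, for each *stage* $i\ge1$, three points $x_i,u_i,v_i$. We fix in advance sample sizes $n_i$ and numbers $a_i>0$. A distribution is specified by bits $\theta_i$ and masses $0<\delta_i\le2/n_i$, as follows.

- The points $x_i,u_i,v_i$ have masses $\delta_i$, $4a_i$ and $4/n_i$. The remaining mass is at $o$.
- The label of $x_i$ is $\theta_i$.
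- If $\theta_i=1$, then $u_i$ has label 1 with probability $1/4$. If $\theta_i=0$, then $v_i$ has label 1 with probability $1/4$. All other labels are 0.

The noise condition holds with $c=1/2$. Put $M_i=n_i+m(n_i)$. In each application, $a_i$ is a function of $n_i$ that tends to zero. We can therefore let $n_i$ grow so fast that $a_{i+1}\le a_i/2$, that $o$ has mass at least $1/2$, and that the stages after $i$ have total mass at most $1/M_i$, for every choice of the masses $\delta_l$.

There are two models, and both predict 0 away from the points $x_i$. Model $A_0$ predicts 1 at $x_i$ exactly when it has seen $(u_i,1)$. Model $A_1$ predicts 0 at $x_i$ exactly when it has seen $(v_i,1)$. Their expected excess errors are
$$e_0(n)=\sum_{i:\theta_i=1}\delta_i(1-a_i)^n,\qquad e_1(n)=\sum_{i:\theta_i=0}\delta_i(1-1/n_i)^n.\tag{7}$$
Both models are consistent, and we have the following two facts.

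**(F0)** If $\delta_i\le a_i^\alpha$ whenever $\theta_i=1$, then $e_0(n)=O(n^{-\alpha})$. Indeed, $n^\alpha e_0(n)\le\sum_i(na_i)^\alpha e^{-na_i}$. This sum is bounded because each interval $[2^l,2^{l+1})$ contains at most one of the numbers $na_i$.

**(F1)** If only finitely many $\theta_i$ equal 0, then $e_1$ decays exponentially.

We choose the bits one at a time, using the following lemma. Let $\kappa=e^{-12}/4$.

**Lemma 3** *Fix a method, the stages before $i$, and a number $0<\delta\le1/n_i$. There is a bit $\theta_i$ such that, for every $\delta_i\in[\delta,\delta+1/M_i]$ and every choice of the later stages,*
$$\mathcal E(n_i)\ge\kappa\,\delta_i\exp(-2n_ia_i\theta_i).$$

*Proof.* Obtain $D^\circ$ from $D$ by moving the mass of $x_i$ and of all later stages to $(o,0)$, and setting the labels of $u_i$ and $v_i$ to 0. Obtain $Q^\circ$ from $D_{\mathcal X}$ by moving the later stages, and mass $\delta_i-\delta$ from $x_i$, to $o$. Both depend only on what has been fixed.

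Run the method on $n_i$ examples from $D^\circ$ and $m(n_i)$ inputs from $Q^\circ$, and denote probabilities in this experiment by $\mathbb P^\circ$. Choose $\theta_i$ so that the event $F$ that the method predicts $1-\theta_i$ at $x_i$ has $\mathbb P^\circ(F)\ge1/2$.

We bound $\chi^2(D^\circ\|D)=\sum_z(D^\circ(z)-D(z))^2/D(z)$. Moving total mass $\tau\le1/2$ to $o$ contributes at most $\tau+2\tau^2\le2\tau$, and here $\tau\le3/n_i$. The relabeling contributes $4a_i/3$ if $\theta_i=1$, and $4/(3n_i)$ if $\theta_i=0$. For $Q^\circ$, the moved mass is at most $2/M_i$. Hence
$$n_i\,\chi^2(D^\circ\|D)\le8+2n_ia_i\theta_i,\qquad m(n_i)\,\chi^2(Q^\circ\|D_{\mathcal X})\le4.$$

The quantity $1+\chi^2$ is multiplicative over products, so the Cauchy–Schwarz inequality gives
$$1/4\le\mathbb P^\circ(F)^2\le\mathbb P(F)\exp(12+2n_ia_i\theta_i).$$
On $F$, the excess error is at least $\delta_i$. □

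**Theorem 4** *Let $1<\alpha<\beta$. There are two models and a constant $\kappa'>0$ such that, for every method, there is a distribution satisfying the noise condition on which one of the following holds.*

*(a) One model converges exponentially, but $\mathcal E(n)$ is not $O(n^{-\beta})$.*

*(b) One model has excess error $O(n^{-\alpha})$, but for infinitely many $n$,*
$$\mathcal E(n)\ge\kappa'\left(\Big(\frac{\ln n}{n}\Big)^{\alpha}+\frac1{n+m}\right).$$

*Proof.* Let $\gamma=(\beta-\alpha)/4$ and $a_i=\gamma(\ln n_i)/n_i$. Take the $n_i$ large enough that $a_i^\alpha\le1/n_i\le a_i$. At stage $i$, apply Lemma 3 with $\delta=a_i^\alpha$. Set $\delta_i=\delta$ if $\theta_i=1$, and $\delta_i=\delta+1/M_i$ if $\theta_i=0$.

If $\theta_i=0$ infinitely often, then (F0) and Lemma 3 give (b). Otherwise (F1) applies, and $\mathcal E(n_i)\ge\kappa n_i^{-\alpha-2\gamma}$ for all large $i$. This gives (a). □

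When $m\ge n^\beta\ln n$, Theorem 1 with $k=\lceil2\beta\ln n\rceil$ and a suitable $\mathcal R$ avoids (a) and achieves $O(((\ln n)/n)^\alpha)$ in (b). The logarithmic loss in sample size is therefore exact.

The cap in Corollary 1 is exact as well. Suppose $m\le n^\mu$ with $\mu\ge1$, and let $\mu'>\mu$. Taking $\mu<\alpha<\beta<\mu'$ shows that no method satisfies the corollary with cap $\mu'$. In particular, without unlabeled data the cap cannot exceed 1.

The next theorem explains why $\mathcal R$ is countable.

**Theorem 5** *Let $E\subseteq(1,\infty)$ be an uncountable Borel set, and let $G(n)=n^{o(1)}$. There are two models such that, for every method, there are an $\alpha\in E$ and a distribution satisfying the noise condition on which one model has excess error $O(n^{-\alpha})$, but $\mathcal E(n)$ is not $O(G(n)n^{-\alpha})$.*

*Proof.* Every uncountable Borel set of reals contains a nonempty compact set $K$ without isolated points [20]. Any such set contains two sets of the same kind, one strictly to the left of the other: take the closures of its intersections with small open intervals around two of its points. Starting from $K\subseteq E$, we thus obtain compact sets $K_\sigma$ and numbers $s_\sigma$, indexed by binary words, with
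$$K_{\sigma0},K_{\sigma1}\subseteq K_\sigma,\qquad\max K_{\sigma1}<s_\sigma<\min K_{\sigma0}.$$

Let $\eta_i>0$ be the minimum of $\min K_{\sigma0}-s_\sigma$ over words of length $i-1$. Put $a_i=1/n_i$, and require also that $n_i^{\eta_i}\ge i\,G(n_i)$. At stage $i$, let $\sigma=\theta_1\cdots\theta_{i-1}$ and apply Lemma 3 with $\delta_i=\delta=n_i^{-s_\sigma}$. Then
$$\mathcal E(n_i)\ge\kappa e^{-2}\,i\,G(n_i)\,n_i^{-\alpha}\quad\text{for every }\alpha\ge\min K_{\sigma0}.\tag{8}$$

Suppose $\theta_i=0$ infinitely often, and choose $\alpha\in\bigcap_iK_{\theta_1\cdots\theta_i}$. At stages with $\theta_i=1$ we have $\alpha<s_\sigma$, so (F0) gives $e_0(n)=O(n^{-\alpha})$. At stages with $\theta_i=0$, (8) applies.

Otherwise choose $\alpha=\max K$. Then $e_1(n)=O(n^{-\alpha})$ by (F1), and (8) applies at every stage. □

Theorems 1 and 5 give a dichotomy. With enough unlabeled data, model selection can always adapt to a Borel set of exponents in $(1,\infty)$ at polylogarithmic cost if and only if the set is countable.

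Finally, we show that the conclusions about excess error need the noise condition.

**Theorem 6** *Let $\alpha>1/2$. There are two models and a fixed marginal such that, for every method, one of the following holds on some distribution with that marginal. Either the excess error of one model decays exponentially and $\mathcal E$ has exponent at most $\alpha$, or the excess error of one model is $O(n^{-\alpha})$ and $\mathcal E$ has exponent at most $1/2$.*

*Proof.* Keep the two models, with $n_i=2^{i^2+5}$ and $a_i=1/n_i$. Now give $x_i$ the fixed mass $p_i=2^{-i-2}$, and let its label equal $\theta_i$ with probability $(1+\gamma_i)/2$. Here $\gamma_i=n_i^{-\alpha}$ if $\theta_i=1$, and $\gamma_i=n_i^{-1/2}$ if $\theta_i=0$. The excess errors of the models are given by the sums in (7) with $\delta_i=p_i\gamma_i$, so (F0) and (F1) still apply to them.

At stage $i$, let $D^\circ$ have the same marginal and the same earlier stages as $D$. For $l\ge i$, let it give $x_l$ a fair random label and give $u_l,v_l$ the label 0. Then
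$$\chi^2(D^\circ\|D)=\sum_{l\ge i}\left(\frac{p_l\gamma_l^2}{1-\gamma_l^2}+\frac4{3n_l}\right)\le\frac3{n_i}.$$
Choose $\theta_i$ as in Lemma 3, with $Q^\circ=D_{\mathcal X}$. The same Cauchy–Schwarz argument gives $\mathcal E(n_i)\ge e^{-3}p_i\gamma_i/4$, where $p_i=n_i^{-o(1)}$. The first alternative holds if finitely many $\theta_i$ equal 0, and the second holds otherwise. □

## 6 Conclusions

The resolution of a validation set limits model selection at a single sample size, but it does not limit the rate of convergence on a given problem. Under the noise condition, labels are needed only to reject inconsistent models. Among consistent ones, disagreement across sample sizes is enough to match the best exponent. As far as the attainable exponent is concerned, the $m$ unlabeled examples do the work of $m$ validation labels, even under covariate shift.

These guarantees compare the chosen classifier with a fixed model or tuning schedule. The constants are large, the exceptional windows can be long, and we have not evaluated the method empirically. Unlike the bound of [1], the method does not certify the error of its output. It remains open which natural conditions on the models, such as limits on how long a learning curve can stay flat, make the windows short enough to ignore in practice.
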